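\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\Pa}{\mathrm{Pa}}
\newcommand{\pre}{\mathrm{pre}}
\newcommand{\CI}{\mathrm{CI}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\eps}{\varepsilon}

\title{\textbf{Finite-sample inference for causal effects after causal discovery by resampling edge signs}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a causal graph is learned from conditional independencies, confidence sets for the true causal effect are usually justified either pointwise in a large-sample limit or under a quantitative form of faithfulness whose constant is unknown. We show that, in linear Gaussian models, faithfulness can be replaced by the assumption that the signs of the edge weights are random. We propose a procedure that flips the signs of estimated coefficients, reruns an arbitrary discovery algorithm, and discards causal orders under which the observed sparsity would be a coincidence. Averaged over the signs, the resulting confidence set covers the true effect at every sample size $n\ge 2d$, for every graph on $d$ nodes and all edge magnitudes and error variances. We also determine how much can be learned under this guarantee. An order that needs $t$ more edges than the true graph has limiting $p$-value at most $2^{-t}$, and the limiting power of the screening step matches an upper bound that holds for all valid procedures. This gives a sharp graphical threshold $\kappa$: all effects have root-$n$ confidence sets of level $1-\gamma$ if $\gamma>2^{-\kappa}$, whereas some effect has no consistent confidence set if $\gamma<2^{-\kappa}$. On dense random graphs, a variant with the same coverage runs in polynomial time and is as precise as the oracle interval, up to a factor that stays bounded as $d$ grows.
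\end{abstract}

\section{Introduction}

Causal discovery rests on the premise that an observed conditional independence reflects the causal graph and is not an accident of the parameters. The learned graph then tells the analyst which covariates to adjust for. However, paths that cancel, or nearly cancel, produce the same data as a missing edge. They can make a mediator look like a confounder, and the bias that follows does not vanish with more data. Robins et al.\ (2003) showed that, for this reason, faithfulness does not permit confidence sets that are both uniformly valid and consistent.

In this paper, we attach a $p$-value to the possibility of such an accident. We consider linear Gaussian models without unmeasured confounders and assume that nature chooses the signs of the edge weights by coin flips. Everything else is arbitrary. The graph may be dense, edges may be weak, and the magnitudes may be tuned so that faithfulness fails with probability close to one. We construct confidence sets with finite-sample coverage in this model. We then characterize, for every directed acyclic graph (DAG), the wrong answers that a valid confidence set is able to exclude.

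The work closest to ours is that of Chang et al.\ (2026), who rerun the PC-algorithm with resampled test statistics, screen the resulting graphs, and take a union of intervals. Their target is the true effect, in contrast to the selection-dependent target of Gradu et al.\ (2025). Their guarantee holds at a fixed faithful distribution, as the number of resamples and then the sample size tend to infinity. Kang et al.\ (2026) refine the method to obtain asymptotic confidence regions for the equivalence class. Uniform guarantees have been obtained under strong faithfulness (Kalisch and B\"uhlmann, 2007), which excludes much of the parameter space (Uhler et al., 2013), and under $k$-triangle-faithfulness (Spirtes and Zhang, 2014; Zhao, 2026). Both bound the amount of cancellation by a constant that the analyst must supply. Jahn et al.\ (2026) control false discoveries in the graph under a weaker form of faithfulness. Other confidence sets use assumptions that identify the DAG, such as equal error variances (Strieder and Drton, 2023) or non-Gaussian errors (Wang et al., 2023).

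Our construction follows the resample, screen and aggregate scheme of Chang et al.\ (2026), but it resamples the mechanisms and uses the resamples as a null distribution. Several ingredients are borrowed. Judging a causal direction against random transformations of a mechanism goes back to Janzing et al.\ (2010), Zscheischler et al.\ (2011) and Besserve et al.\ (2018). Wang et al.\ (2023) invert tests of causal orders, and Raskutti and Uhler (2018) rank orders by their number of edges. The contributions here are an exact test for whole graphs, the calculation of its limiting $p$-value, the matching impossibility result, and a fast version for dense graphs.

\section{Setup and preliminaries}

\subsection{Causal model and target of inference}

Let $G$ be a DAG on $V=\{1,\dots,d\}$ with $|G|$ edges, and let $\Pa_c$ be the set of parents of $c$. The data matrix $\bX$ has $n\ge 2d$ independent rows drawn from
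\[
X_c=\sum_{a\in\Pa_c}w_{ac}X_a+\xi_c,\qquad \xi_c\sim N(0,\omega_c)\ \text{independent},\quad \omega_c>0 .
\]
We put $w_{ac}=0$ when $a\to c$ is not an edge. The target $\beta$ is the total effect of a given exposure $i$ on a given outcome $j$. It is the sum, over directed paths from $i$ to $j$, of the products of the weights. Background knowledge, such as temporal tiers, is represented by a set $\Pi$ of orders of $V$ that contains a topological order of $G$. Without such knowledge, $\Pi$ contains all orders.

\begin{assumption}\label{as1}
The graph, the magnitudes $|w_{ac}|$ and the variances $\omega_c$ are fixed and unknown. The signs of the edge weights are independent and uniform on $\{-1,1\}$. They are drawn once, before the data.
\end{assumption}

Given the graph and the magnitudes, Assumption~\ref{as1} holds whenever weights are drawn independently from symmetric distributions. It also holds after the rescaling used in the simulations of Chang et al.\ (2026). Proposition~\ref{prop1} below allows biased and dependent signs.

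We call a confidence set \emph{valid} at level $1-\gamma$ if $\mathbf P(\beta\in\CI)\ge1-\gamma$ for all magnitudes and variances and every DAG with a topological order in $\Pi$. Here $\mathbf P$ refers to the signs, the data and any resampling, and $\beta$ is the effect under the realized signs. We write $P_\Sigma$ for probability at a fixed covariance matrix $\Sigma$.

Random signs do not make cancellation rare. Suppose that $k$ source nodes $l$ point to both $a$ and $c$, that $a\to c$, and that $|w_{lc}|=|w_{la}w_{ac}|$. Each source is then independent of $X_c$ with probability $1/2$. The false order that puts $c$ before $a$ saves about $k/2$ edges. Hence, for large $k$, it is not valid to keep only the orders whose edge count is within a fixed distance of the minimum.

\subsection{Orders and sign flips}

For an order $\pi$, let $\pre_\pi(c)$ be the set of nodes before $c$. Given a positive definite $\Sigma$, regress $X_c$ on $X_{\pre_\pi(c)}$. Denote the residual variance by $\omega^\pi_c(\Sigma)$ and the coefficient of $X_a$ by $x^\pi_e(\Sigma)$, where $e=\{a,c\}$. By the Cholesky decomposition, $\Sigma\mapsto(x^\pi,\omega^\pi)$ is a real-analytic diffeomorphism from the positive definite cone onto $\mathbb R^N\times(0,\infty)^d$, where $N=\binom d2$.

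For $\eps\in\{-1,1\}^N$, the \emph{flip} $f^\pi_\eps$ is the map on covariance matrices that multiplies each $x^\pi_e$ by $\eps_e$ and leaves $\omega^\pi$ unchanged. If $\pi$ is a true order, then $f^\pi_\eps(\Sigma)$ is the covariance that nature would have produced with other signs.

Let $\beta_\pi(\Sigma)$ be the coefficient of $X_i$ in the regression of $X_j$ on $X_i$ and $X_{\pre_\pi(i)}$, with $\beta_\pi=0$ if $j$ precedes $i$. For a topological order of $G$, the back-door criterion gives $\beta_\pi=\beta$. Every $\Sigma$ can be generated in every order. Coverage for each fixed sign pattern would therefore force a confidence set to contain each $\beta_\pi(\Sigma)$, $\pi\in\Pi$, with probability at least $1-\gamma$. This is why we average over the signs.

Let $\cM_G$ be the set of covariance matrices generated by $G$, with zero weights allowed. ``Almost every $\Sigma\in\cM_G$'' refers to Lebesgue measure on the weights and variances. We use two standard facts. A partial correlation vanishes on all of $\cM_G$ if and only if the corresponding d-separation holds in $G$ (Spirtes et al., 2000). Two DAGs have the same d-separations, and so the same model, if and only if they have the same adjacencies and v-structures (Verma and Pearl, 1990). We call $\Sigma\in\cM_G$ faithful if it has no further vanishing partial correlations.

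A pair $e$ is an \emph{extra edge} of $\pi$ if its nodes are not adjacent in $G$ but $x^\pi_e$ is not identically zero on $\cM_G$. Let $t_\pi$ be the number of extra edges. Representing $\cM_G$ in the order $\pi$ takes $|G|+t_\pi$ edges.

\section{A sign-resampling approach to inference after causal discovery}\label{sec3}

Fix $0<\alpha<\gamma<1$, constants $\delta,\lambda>0$, and a number $M\ge1$ of resamples. Let $\cA$ be any discovery algorithm, viewed as a measurable map from covariance matrices to orders. For instance, $\cA$ may run the PC-algorithm or a score-based search and return a topological order of a selected DAG, with a default order if the output is invalid. The number of edges that it finds is
\[
T(\Sigma)=\#\{e:|x_e^{\cA(\Sigma)}(\Sigma)|>\lambda\}.
\]

\subsection{Step 1: Sign resampling and screening}

Least squares errors are correlated across coefficients, so estimated signs are not independent even when the true signs are. We first remove this correlation by adding noise, a device also used in the analysis of knockoffs (Li and Fithian, 2021).

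If the smallest eigenvalue of $\bX^\top\bX$ is below $\delta^{-2}$, keep every order in $\Pi$. Otherwise, do the following for each $\pi\in\Pi$. For a node $c$ with $k$ predecessors, let $Z$ be the $n\times k$ matrix of their observations, and let $\hat b=(Z^\top Z)^{-1}Z^\top\bX_c$. Choose a matrix $Q$, as a function of $Z$, whose columns are an orthonormal basis of the orthogonal complement of the columns of $Z$. Split $Q^\top\bX_c$ into $r'\in\mathbb R^k$ and $r''\in\mathbb R^{n-2k}$, and set
\begin{equation}\label{eq:perturb}
\tilde b=\hat b+\{\delta^2I-(Z^\top Z)^{-1}\}^{1/2}r',\qquad \tilde\omega_c=\|r''\|^2/(n-2k).
\end{equation}
Let $\tilde\Sigma_\pi$ be the covariance matrix with these coefficients and variances in the order $\pi$.

Next, draw independent uniform sign vectors $\eps^{[1]},\dots,\eps^{[M]}$ and an independent $U\sim\mathrm{Unif}(0,1)$, common to all orders. Compute $T_0=T(\tilde\Sigma_\pi)$ and $T_m=T(f^\pi_{\eps^{[m]}}(\tilde\Sigma_\pi))$, and put
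\begin{equation}\label{eq:pvalue}
\hat p_\pi=\frac{\#\{m\ge1:T_m<T_0\}+U\,\#\{m\ge0:T_m=T_0\}}{M+1}.
\end{equation}
Keep $\pi$ if $\hat p_\pi>\alpha$. Thus an order is discarded when its estimated signs yield an unusually sparse graph.

\subsection{Step 2: Aggregation over the kept orders}

For $S\subseteq V\setminus\{i,j\}$, let $\CI(S)$ be the $t$-interval of level $1-(\gamma-\alpha)$ for the coefficient of $X_i$ in the regression of $X_j$ on $X_i$ and $X_S$. It is computed from the original data. If $S$ contains $j$, put $\CI(S)=\{0\}$. We report
\[
\CI^{\mathrm{sign}}=\bigcup_{\pi\text{ kept}}\CI(\pre_\pi(i)).
\]

The coverage proof of Chang et al.\ (2026) needs some resample to recover the true equivalence class. Here the true order is protected by symmetry, and no run of $\cA$ has to be correct. The algorithm and its tuning affect only the power.

\section{Theoretical justification}\label{sec4}

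All proofs are in Appendix 1.

\begin{theorem}\label{thm1}
Under Assumption~\ref{as1}, for every $n\ge2d$ and every choice of $\cA$, $\delta$, $\lambda$ and $M$, each topological order of $G$ in $\Pi$ is kept with probability at least $1-\alpha$, and $\CI^{\mathrm{sign}}$ is valid at level $1-\gamma$.
\end{theorem}

Keeping every order would also be valid, so the main question is which orders can be discarded. The answer depends on the flips that preserve the true model. Define
\[
\cS_\pi=\{\eps:f^\pi_\eps(\cM_G)=\cM_G\},\qquad p_\pi=|\cS_\pi|/2^N .
\]
The set $\cS_\pi$ is a group, and $p_\pi$ depends only on $G$ and $\pi$. For a topological order, $p_\pi=1$.

Call an edge $a\to c$ \emph{reversible} if it is the only directed path from $a$ to $c$, so that reversing it creates no cycle. For $G$ with at least one edge, put
\[
\kappa(a,c)=\big|\Pa_a\,\triangle\,(\Pa_c\setminus\{a\})\big|,\qquad
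\kappa(G)=\min_{a\to c\text{ reversible}}\kappa(a,c),
\]
where $\triangle$ is the symmetric difference.

\begin{theorem}\label{thm2}
For every DAG $G$ and every order $\pi$:
\begin{enumerate}
\item[(a)] If $f^\pi_\eps(\cM_G)\subseteq\cM_H$ for a DAG $H$ with $|H|\le|G|$, then $\eps\in\cS_\pi$.
\item[(b)] $p_\pi\le2^{-t_\pi}$.
\item[(c)] If $\pi$ is not a topological order of $G$, then $p_\pi\le2^{-\kappa(G)}$. Conversely, for each reversible edge $a\to c$, some order $\pi'$ with $c$ before $a$ has $p_{\pi'}=2^{-\kappa(a,c)}$.
\end{enumerate}
\end{theorem}

Part (a) says that a flip either preserves the true model or makes it strictly harder to represent in every order. Part (b) says that each extra edge supplies at least one bit of evidence against $\pi$. Neither statement involves $d$ or the degrees of $G$.

For the next result, fix $d$ and let $n\to\infty$, with
\begin{equation}\label{eq:tuning}
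\sqrt n\,\delta_n\to\infty,\qquad \delta_n/\lambda_n\to0,\qquad\lambda_n\to0,\qquad M_n\to\infty .
\end{equation}
Call $\cA_n$ \emph{consistent} if, whenever $\Sigma$ is faithful to a DAG and $\Sigma_n=\Sigma+O_P(\delta_n)$, the order $\cA_n(\Sigma_n)$ is topological for a Markov equivalent DAG with probability tending to one. The PC-algorithm that declares independence when a partial correlation is at most $\lambda_n$ in absolute value is consistent, because all of its tests are then correct with probability tending to one.

\begin{theorem}\label{thm3}
Fix $G$ and $\pi\in\Pi$.
\begin{enumerate}
\item[(a)] If \eqref{eq:tuning} holds and $\cA_n$ is consistent, then $\hat p_\pi-Up_\pi\to0$ in $P_\Sigma$-probability for almost every $\Sigma\in\cM_G$. Hence $\pi$ is discarded with limiting probability $\min(1,\alpha/p_\pi)$.
\item[(b)] Let $\CI$ be any valid confidence set at level $1-\gamma$. For every $n$ and every $\Sigma\in\cM_G$, writing $\Sigma_\eps=f^\pi_\eps(\Sigma)$,
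\[
\frac1{|\cS_\pi|}\sum_{\eps\in\cS_\pi}P_{\Sigma_\eps}\big(\beta_\pi(\Sigma_\eps)\notin\CI\big)\le\frac{\gamma}{p_\pi}.
\]
Likewise, consider any test that has level $\alpha$ under Assumption~\ref{as1} whenever $\pi$ is a topological order. Its power, averaged over the same matrices, is at most $\alpha/p_\pi$.
\end{enumerate}
\end{theorem}

All the matrices averaged in (b) belong to $\cM_G$. In this sense the screening step has the largest possible limiting power, simultaneously for all graphs and orders, whichever consistent algorithm is used. Since $p_\pi=1$ for a true order, (a) also gives pointwise asymptotic coverage for almost every fixed choice of weights. The variable $U$ is needed only to attain the bound exactly. Setting $U=1$ preserves Theorem~\ref{thm1} and, in the limit, still discards every order with $p_\pi<\alpha$.

Define the error of a confidence set as $\sup_{b\in\CI}|b-\beta|$, taken to be zero if the set is empty. Call a sequence of sets \emph{consistent} if its error tends to zero in probability for almost every $\Sigma\in\cM_G$. Let $p^*$ be the largest $p_\pi$ among the orders $\pi\in\Pi$ for which $\beta_\pi$ is not identically $\beta$ on $\cM_G$, with $p^*=0$ if there are none.

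\begin{corollary}\label{cor1}
If $p^*<\gamma$, take $\alpha\ge p^*$ and assume the conditions of Theorem~\ref{thm3}(a). Then $\CI^{\mathrm{sign}}$ has error $O_P(n^{-1/2})$ for almost every $\Sigma\in\cM_G$. If $p^*>\gamma$, no sequence of valid sets is consistent.

In particular, suppose there is no background knowledge and $G$ has an edge. If $\gamma>2^{-\kappa(G)}$, every effect in $G$ has a valid confidence set with error $O_P(n^{-1/2})$ almost everywhere. If $\gamma<2^{-\kappa(G)}$, some effect has no valid and consistent confidence set.
\end{corollary}

The edges with $\kappa(a,c)=0$ are the covered edges, whose reversals generate the Markov equivalence class (Chickering, 1995). Thus $\kappa(G)\ge1$ is the classical condition for $G$ to be identified. Corollary~\ref{cor1} shows that the corresponding condition for inference at the $95\%$ level is $\kappa(G)\ge5$. More generally, with $\alpha=0.04$, every order with five or more extra edges is discarded in the limit, whatever the size of the graph.

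As an example, let $k$ independent causes point to $i$, and let $i\to j$. Then $\kappa(G)=k-1$, so six causes suffice. The case $k=2$ is the familiar Y-structure, where $\kappa(i,j)=2$. The effect is identified under faithfulness. Yet if the order of $i$ and $j$ is unknown, no valid $95\%$ set excludes zero with average probability above $0.2$, at any sample size.

Exact symmetry is not essential. In the manner of Rosenbaum (2002), say that a distribution of signs is \emph{$\theta$-bounded}, for $1/2\le\theta<1$, if each sign takes either value with probability at most $\theta$ given all the other signs.

\begin{proposition}\label{prop1}
Replace \eqref{eq:pvalue} by
\[
\hat p^{\,\theta}_\pi=\sup_\mu\ \mu\{\eps:T(f^\pi_\eps(\tilde\Sigma_\pi))\le T(\tilde\Sigma_\pi)\},
\]
where $\mu$ ranges over the $\theta$-bounded distributions on $\{-1,1\}^N$. Then Theorem~\ref{thm1} holds for every $\theta$-bounded distribution of the edge signs. Under the conditions of Theorem~\ref{thm3}(a), $P_\Sigma(\hat p^{\,\theta}_\pi\le\theta^{t_\pi})\to1$ for almost every $\Sigma\in\cM_G$.
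\end{proposition}

\section{Dense graphs in polynomial time}\label{sec5}

The procedure above visits every order in $\Pi$. There are $1440$ of them for the tiers used in the main simulations of Chang et al.\ (2026), but $d!$ without background knowledge. We now give a variant that builds orders from the end and compares cancellations with their mirror images, much as knockoff filters compare positive and negative statistics (Barber and Cand\`es, 2015).

Write $K^A=(\Sigma_{AA})^{-1}$. For $v\in A$, $c\in D\subseteq A\setminus\{v\}$ and $a\in D\setminus\{c\}$, define
\[
s_a=(K^A_{cc}K^A_{aa})^{1/2},\qquad
y_a=\frac{K^A_{cv}K^A_{av}}{K^A_{vv}\,s_a}=\frac{K^A_{ca}-K^{A\setminus v}_{ca}}{s_a},\qquad
z_a=\frac{K^D_{ca}}{s_a}.
\]
The two expressions for $y_a$ agree by the Schur complement formula. Hats denote the same quantities computed from $\hat\Sigma=\bX^\top\bX/n$. Put $\tau=24\{\sqrt d+\sqrt{2\log(4d/\alpha)}\}/\sqrt n$ and
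\[
\hat N_-=\#\{a:|\hat y_a|\ge7\tau,\ |\hat z_a+\hat y_a|\le2\tau\},\qquad
\hat N_+=\#\{a:|\hat y_a|\ge5\tau,\ |\hat z_a-\hat y_a|\le6\tau\}.
\]
We say that $(D,c)$ \emph{refutes} $(A,v)$ if
\begin{equation}\label{eq:refute}
(3/2)^{\hat N_-}(1/2)^{\hat N_+}\ge2d^{|A\setminus D|+2}/\alpha .
\end{equation}
The variant has three steps.
\begin{enumerate}
\item Compute a pilot order by a minimum degree rule (cf.\ Solus et al., 2021). Starting from $B=V$, repeatedly remove a node $v\in B$ that minimizes the number of $a\in B\setminus\{v\}$ with $|\hat K^B_{va}|>\tau(\hat K^B_{vv}\hat K^B_{aa})^{1/2}$. Nodes removed first are placed last.
\item Start from $A=V$, and process each set that is reached once. For each $v\in A$, try all $c\in A\setminus\{v\}$, taking $D$ to be the nodes of $A\setminus\{v\}$ up to and including $c$ in the pilot order. If none of these refutes $(A,v)$, then $A\setminus\{v\}$ is reached when $v\ne i$ and is recorded when $v=i$.
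\item Report $\CI^{\mathrm{fast}}$, the union of $\CI(S)$ over the recorded sets $S$.
\end{enumerate}

\begin{theorem}\label{thm4}
The set $\CI^{\mathrm{fast}}$ is valid at level $1-\gamma$ for all $d$ and $n\ge2d$.

Suppose further that each edge $a\to c$, $a<c$, is present independently with a fixed probability $q\in(0,1)$, and that all $\omega_c=1$. Let the weights be independent, with a fixed bounded density supported on $w_-\le|w|\le w_+$, where $0<w_-<w_+<1$. Let $d\to\infty$ with $n\ge d^6$ and $(\log d)^3\le i<j$. Then, with probability tending to one, the search uses polynomially many operations on $\hat\Sigma$ and records only valid adjustment sets. Moreover,
\[
\sup_{b\in\CI^{\mathrm{fast}}}|b-\beta|=O_P(\sigma_{\mathrm{oracle}}),\qquad
\sigma^2_{\mathrm{oracle}}=\frac{\operatorname{Var}(X_j\mid X_i,X_{\Pa_i})}{n\operatorname{Var}(X_i\mid X_{\Pa_i})}.
\]
\end{theorem}

Here $\sigma_{\mathrm{oracle}}$ is the asymptotic standard error for an analyst who knows the parents of $i$. The random graph model is used only for precision and running time. The search is invariant to rescaling the variables, so it does not exploit the equality of the error variances. Degrees in these graphs are of order $d$, and the PC-algorithm would perform exponentially many tests even with an independence oracle. For sign resampling, density helps, since a wrong order must explain many cancellations.

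\section{Discussion and future work}

Randomness of the edge signs is enough for finite-sample inference on the true causal effect. It also puts the evidence from causal discovery on a quantitative scale: $p_\pi$ measures how strongly the data can ever speak against an order, and $\kappa(G)$ determines the confidence levels at which all effects can be learned.

The results have limitations. Finite-sample coverage is an average over the signs, so it offers no protection in a system whose signs were selected to produce cancellation. The optimality statement is asymptotic with $d$ fixed. The thresholds in Section~\ref{sec5} and the exponent in $n\ge d^6$ were chosen for a short proof, and we have not studied numerical performance. Finally, we have assumed linearity, Gaussian errors and no unmeasured confounding. Relaxing these assumptions, and finding a graphical formula for every individual $p_\pi$, remain open.

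\section*{Appendix 1: Proofs}

\subsection*{Proof of Theorem~\ref{thm1}}
\begin{proof}
Fix a topological order $\pi\in\Pi$, and condition on the signs. For each node $c$, define $(b_c^*,\omega^*_c)$ by \eqref{eq:perturb} if $(Z^\top Z)^{-1}\preceq\delta^2I$. Otherwise draw it, using fresh randomness, from
\begin{equation}\label{eq:law}
N(w_{\cdot c},\delta^2\omega_cI_k)\ \otimes\ \omega_c\chi^2_{n-2k}/(n-2k),
\end{equation}
where $w_{\cdot c}=(w_{ac})_{a\in\pre_\pi(c)}$. This second option is only a device for the proof.

Condition also on $Z$ and on the pairs of the earlier nodes, which are functions of $Z$ and the auxiliary randomness. Then $\hat b\sim N(w_{\cdot c},\omega_c(Z^\top Z)^{-1})$ is independent of $Q^\top\bX_c\sim N(0,\omega_cI)$. So $(b^*_c,\omega^*_c)$ has the law \eqref{eq:law} in both cases. It follows that, given the signs, these pairs are independent across nodes.

Let $\Sigma^*$ be the matrix with these coordinates in the order $\pi$. Its coefficients are the true weights plus independent centered Gaussian errors. The errors and the $\omega_c^*$ are independent of each other and of the signs. Under Assumption~\ref{as1}, $f^\pi_\eps(\Sigma^*)$ therefore has the same law as $\Sigma^*$ for each $\eps$. Applying one further uniform flip to all of
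\[
\Sigma^*,\ f^\pi_{\eps^{[1]}}(\Sigma^*),\ \dots,\ f^\pi_{\eps^{[M]}}(\Sigma^*)
\]
preserves their joint law and makes them conditionally i.i.d.\ given $\Sigma^*$. They are thus exchangeable, and the randomized rank \eqref{eq:pvalue} computed from $\Sigma^*$ is uniform on $(0,1)$.

The procedure can discard $\pi$ only if $\bX^\top\bX\succeq\delta^{-2}I$. In that case every principal submatrix $Z^\top Z$ satisfies the same bound, and $\Sigma^*=\tilde\Sigma_\pi$. Hence $\pi$ is discarded with probability at most $\alpha$. Given the signs, $\CI(\pre_\pi(i))$ misses $\beta$ with probability at most $\gamma-\alpha$. A union bound finishes the proof.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm2}}
\begin{proof}
Write $f=f^\pi_\eps$. In the coordinates of a topological order, $\cM_G$ is defined by setting the coefficients of nonadjacent pairs to zero. It is therefore a closed connected analytic submanifold of the positive definite cone, of dimension $|G|+d$, and it contains $I$. For every order $\sigma$ and symmetric matrix $\Delta$,
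\begin{equation}\label{eq:tangent}
x^\sigma_{\{a,c\}}(I+h\Delta)=h\Delta_{ac}+O(h^2),\qquad
\omega^\sigma_c(I+h\Delta)=1+h\Delta_{cc}+O(h^2).
\end{equation}
The tangent space of $\cM_G$ at $I$ thus consists of the $\Delta$ that vanish on nonadjacent pairs (cf.\ Evans, 2020). The map $f$ fixes $I$. By \eqref{eq:tangent}, its differential at $I$ only changes signs of off-diagonal entries, so it preserves this tangent space.

\medskip\noindent
(a) Comparing tangent spaces shows that every adjacency of $G$ is an adjacency of $H$. Since $|H|\le|G|$, the adjacencies coincide. Then $f(\cM_G)$ is a closed submanifold of the connected manifold $\cM_H$ and has the same dimension. Hence $f(\cM_G)=\cM_H$.

It remains to compare v-structures. Let $a$ and $b$ be nonadjacent neighbors of $c$. Let $\cN$ be the set of covariance matrices that agree with $I$ outside the block $\{a,b,c\}^2$. In any order, $\cN$ is defined by $x_e=0$ for $e\not\subseteq\{a,b,c\}$ and $\omega_v=1$ for $v\notin\{a,b,c\}$. So $f(\cN)=\cN$.

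Let $\cN_0$ and $\cN_1$ be the subsets of $\cN$ on which $X_a$ and $X_b$ are independent marginally and given $X_c$, respectively. These sets are distinct. For any order $\sigma$, the set $\cN\cap\{x^\sigma_{\{a,b\}}=0\}$ is $\cN_0$ if $c$ is the last of the three nodes, and $\cN_1$ otherwise. Taking $\sigma=\pi$ shows that $f$ preserves at least one of $\cN_0,\cN_1$. Taking $\sigma$ topological shows that $\cM_G\cap\cN$ is $\cN_0$ if $a\to c\leftarrow b$ in $G$, and $\cN_1$ otherwise. The same holds for $H$.

If $G$ and $H$ disagreed on this triple, the involution $f$ would exchange $\cN_0$ and $\cN_1$, a contradiction. So they have the same v-structures, and $f(\cM_G)=\cM_H=\cM_G$.

\medskip\noindent
(b) Let $\eps\in\cS_\pi$ equal $1$ on every pair that is adjacent in $G$. We claim that it equals $1$ on every extra edge.

By \eqref{eq:tangent} and the inverse function theorem, the $x^\pi_e$ of adjacent pairs, together with $\omega^\pi$, are coordinates on $\cM_G$ near $I$. The map $f$ sends $\cM_G$ to itself, fixes $I$ and preserves these coordinates. It is therefore the identity on a neighborhood of $I$ in $\cM_G$. If $\eps_e=-1$, then $x^\pi_e$ vanishes on that neighborhood, and by analyticity on all of $\cM_G$. So $e$ is not an extra edge, as claimed.

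Because $\cS_\pi$ is a group, two of its elements that agree on the adjacent pairs also agree on the extra edges. Once the signs of the adjacent pairs are given, membership in $\cS_\pi$ thus allows at most one choice for $t_\pi$ further signs. Hence $p_\pi\le2^{-t_\pi}$.

\medskip\noindent
(c) Call an edge backward if $\pi$ places its head before its tail. Among the heads of backward edges, let $c$ be the first in some topological order. No edge into a proper ancestor of $c$ is then backward. Let $a$ be the last parent of $c$ in $\pi$; it comes after $c$. Another directed path from $a$ to $c$ would pass through a parent of $c$ that comes after $a$ in $\pi$. So $a\to c$ is reversible.

Let $b\in\Pa_c\setminus(\Pa_a\cup\{a\})$. By reversibility, $b$ is not adjacent to $a$. Both $b$ and $c$ precede $a$, so the path $a\to c\leftarrow b$ is open given $\pre_\pi(a)\setminus\{b\}$. Hence $\{a,b\}$ is an extra edge.

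Let $b\in\Pa_a\setminus\Pa_c$. By acyclicity, $b$ is not adjacent to $c$. Again both $b$ and $c$ precede $a$, so $a$ is not in the conditioning set that defines $x^\pi_{\{b,c\}}$. The path $b\to a\to c$ is open, and $\{b,c\}$ is an extra edge. Thus $t_\pi\ge\kappa(a,c)\ge\kappa(G)$, and (b) gives the first assertion.

Now let $a\to c$ be any reversible edge. Let $P$ be the set of proper ancestors of $c$ other than $a$. By reversibility, there is a topological order that lists $P$, then $a$, then $c$, then the rest. Let $\pi'$ exchange $a$ and $c$ in this order. The coordinates of all other nodes are unchanged.

In $\pi'$, let the regression of $X_c$ on $X_P$ have coefficients $u$ and residual variance $s$. Let the regression of $X_a$ on $(X_P,X_c)$ have coefficients $(g,h)$ and residual variance $s'$. In the topological order, the coefficients on $X_P$ are $g+hu$ for $X_a$, and a positive multiple of $u/s-hg/s'$ for $X_c$. Apart from the vanishing of some coordinates of other nodes, $\cM_G$ is therefore defined by
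\[
g_b+hu_b=0\quad(b\in P\setminus\Pa_a),\qquad
u_b/s-hg_b/s'=0\quad(b\in P\setminus\Pa_c).
\]
If both equations apply to $b$, they say that $u_b=g_b=0$, which every flip preserves. If exactly one applies, it is preserved if and only if $\eps_{\{a,b\}}\eps_{\{b,c\}}\eps_{\{a,c\}}=1$. These are $\kappa(a,c)$ independent parity conditions, so $p_{\pi'}=2^{-\kappa(a,c)}$.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm3}}
\begin{proof}
(a) Consider the finitely many analytic functions $x^\sigma_e\circ f^\pi_\eps$ on $\cM_G$. For almost every $\Sigma$, each one that vanishes at $\Sigma$ vanishes identically. Fix such a $\Sigma$, and write $\Sigma_\eps=f^\pi_\eps(\Sigma)$.

Suppose that $\eps\notin\cS_\pi$, and let $\sigma$ be any order. Let $H$ be the DAG formed by the nonzero coefficients $x^\sigma_e(\Sigma_\eps)$. By the choice of $\Sigma$, we have $f^\pi_\eps(\cM_G)\subseteq\cM_H$. Theorem~\ref{thm2}(a) then gives $|H|>|G|$.

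Suppose that $\eps\in\cS_\pi$. A coefficient $x^\sigma_e$ that vanishes at $\Sigma_\eps$ vanishes on $f^\pi_\eps(\cM_G)=\cM_G$. Every partial correlation is a positive multiple of some $x^\sigma_e$, so $\Sigma_\eps$ is faithful to $G$. It has exactly $|G|$ nonzero coefficients in a topological order of any Markov equivalent DAG.

Since $n\delta_n^2\to\infty$, the eigenvalue condition in Step 1 holds with probability tending to one. Under $P_\Sigma$, the calculation leading to \eqref{eq:law} applies to any order $\pi$, with weights $x^\pi(\Sigma)$ and variances $\omega^\pi(\Sigma)$. Therefore $f^\pi_\eps(\tilde\Sigma_\pi)=\Sigma_\eps+O_P(\delta_n)$ for all $\eps$. By \eqref{eq:tuning}, thresholding at $\lambda_n$ recovers the nonzero coefficients of every $\Sigma_\eps$ in every order, with probability tending to one. Together with the consistency of $\cA_n$, this shows that, with probability tending to one,
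\begin{equation}\label{eq:dichotomy}
T(f^\pi_\eps(\tilde\Sigma_\pi))=|G|\ \text{ for all }\eps\in\cS_\pi,\qquad
T(f^\pi_\eps(\tilde\Sigma_\pi))>|G|\ \text{ for all }\eps\notin\cS_\pi .
\end{equation}
On this event, $\hat p_\pi=U(1+\#\{m\ge1:\eps^{[m]}\in\cS_\pi\})/(M+1)$. The law of large numbers proves (a).

\medskip\noindent
(b) Take the DAG formed by the nonzero entries of $x^\pi(\Sigma)$, with magnitudes $|x^\pi(\Sigma)|$ and variances $\omega^\pi(\Sigma)$. It has $\pi$ as a topological order. Under Assumption~\ref{as1}, its covariance is $\Sigma_\eps$ for a uniform $\eps\in\{-1,1\}^N$, and its true effect is $\beta_\pi(\Sigma_\eps)$. Validity gives
\[
2^{-N}\sum_{\eps}P_{\Sigma_\eps}\big(\beta_\pi(\Sigma_\eps)\notin\CI\big)\le\gamma .
\]
Keep only the terms with $\eps\in\cS_\pi$ and divide by $p_\pi$. The argument for tests is the same.
\end{proof}

\subsection*{Proof of Corollary~\ref{cor1}}
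\begin{proof}
If $p^*\le\alpha$, Theorem~\ref{thm3}(a) shows that all kept orders have $\beta_\pi=\beta$ with probability tending to one. The endpoints of the finitely many corresponding intervals are $\beta+O_P(n^{-1/2})$.

Suppose that $p^*>\gamma$, and let $\pi$ attain $p^*$. By analyticity, $\beta_\pi\ne\beta$ almost everywhere on $\cM_G$. For a consistent sequence, $P_\Sigma(\beta_\pi(\Sigma)\notin\CI)\to1$ would then hold outside a null set. The flips in $\cS_\pi$ are finitely many diffeomorphisms of $\cM_G$, so there is a $\Sigma$ whose entire orbit avoids that null set. Theorem~\ref{thm3}(b) now gives $1\le\gamma/p^*$, a contradiction.

Finally, Theorem~\ref{thm2}(c) gives $p^*\le2^{-\kappa(G)}$ for every effect. Equality holds for the effect of $a$ on $c$ when the reversible edge $a\to c$ attains $\kappa(G)$, because then $\beta=w_{ac}$ and $\beta_{\pi'}=0$.
\end{proof}

\subsection*{Proof of Proposition~\ref{prop1}}
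\begin{proof}
Let $x^*$ be the coefficients of the matrix $\Sigma^*$ from the proof of Theorem~\ref{thm1}. Fix a pair $e$, and let $w\ge0$ be the magnitude of its weight. Condition on the other true signs, the other entries of $x^*$, and $\omega^*$. Then $x^*_e$ has density $\rho\phi(x-w)+(1-\rho)\phi(x+w)$, where $\phi$ is a centered normal density and $1-\theta\le\rho\le\theta$. Given also $|x^*_e|$, the probability of a positive sign is a weighted average of $\rho$ and $1-\rho$.

Averaging over the true signs shows that the conditional law of the signs of $x^*$, given $(|x^*|,\omega^*)$, is $\theta$-bounded. The class of $\theta$-bounded laws is invariant under multiplication by a fixed sign vector. So $\hat p^{\,\theta}_\pi$, computed from $\Sigma^*$, is at least the conditional distribution function of $T(\Sigma^*)$ at its observed value. It is therefore at most $\alpha$ with probability at most $\alpha$. The rest of the proof of Theorem~\ref{thm1} applies.

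On the event \eqref{eq:dichotomy}, $\hat p^{\,\theta}_\pi=\sup_\mu\mu(\cS_\pi)$. By the proof of Theorem~\ref{thm2}(b), membership in $\cS_\pi$ prescribes $t_\pi$ signs once those of the adjacent pairs are given. Revealing them one at a time gives $\mu(\cS_\pi)\le\theta^{t_\pi}$.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm4}}
\begin{proof}
\emph{Estimation error.} Put $\eta=\tau/8$. If $\eta>1/2$, then $\hat N_-=0$ because $|\hat y_a|\le1$. Nothing is refuted, and validity is immediate. Assume that $\eta\le1/2$.

The singular values of an $n\times d$ standard Gaussian matrix lie within $\sqrt d+u$ of $\sqrt n$ with probability at least $1-2e^{-u^2/2}$ (Davidson and Szarek, 2001, Theorem II.13). Hence the event
\[
\mathcal E=\{(1-\eta)\Sigma\preceq\hat\Sigma\preceq(1+\eta)\Sigma\}
\]
has probability at least $1-\alpha/(2d)$. On $\mathcal E$, for $a,c\in B\subseteq A$,
\[
|\hat K^B_{ca}-K^B_{ca}|\le2\eta(K^B_{cc}K^B_{aa})^{1/2}\le2\eta s_a,\qquad |K^B_{ca}|\le s_a,\qquad|s_a/\hat s_a-1|\le\eta .
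\]
So $|\hat K^B_{ca}/\hat s_a-K^B_{ca}/s_a|\le4\eta$. Consequently every $y_a$, every $z_a$ and every normalized entry used by the pilot is estimated to within $\tau$.

\medskip\noindent
\emph{Validity.} Fix a topological order, and let $A$ be an initial segment with last node $v$. Fix $(D,c)$. Let $N_-$ count the $a$ with $|y_a|\ge6\tau$ and $|z_a+y_a|\le4\tau$. Let $N_+$ count those with $|y_a|\ge6\tau$ and $|z_a-y_a|\le4\tau$. No $a$ is counted in both. On $\mathcal E$, we have $\hat N_-\le N_-$ and $\hat N_+\ge N_+$.

Here $s_ay_a=w_{cv}w_{av}/\omega_v$, while $s_a$ and $z_a$ do not depend on the signs of the edges into $v$. Condition on all signs except those of the edges $a\to v$ with $a\in D\setminus\{c\}$. The set of nodes counted in $N_-+N_+$ is then fixed, and each of them falls into either count independently with probability $1/2$. Thus $(3/2)^{N_-}(1/2)^{N_+}$ has mean one.

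There are $d$ initial segments. For each of them and each $r\in\{1,\dots,d\}$, at most $d^r$ pairs $(D,c)$ have $|A\setminus D|=r$. By Markov's inequality, the probability that $\mathcal E$ holds and some initial segment is refuted is at most
\[
d\sum_{r=1}^d d^r\frac{\alpha}{2d^{r+2}}=\frac\alpha2 .
\]
This covers every $(D,c)$ that the pilot could select. The set of predecessors of $i$ is therefore recorded with probability at least $1-\alpha$, and validity follows as in Theorem~\ref{thm1}.

\medskip\noindent
\emph{Counting ancestral sets.} We now work in the random graph model. A set is ancestral if it contains the parents of its members. A set $A$ is ancestral with probability $(1-q)^{\mathrm{inv}(A)}$, where $\mathrm{inv}(A)$ counts the pairs $a<c$ with $a\notin A$ and $c\in A$. A set of given size is determined by the numbers of nonmembers below its members, and these numbers form an integer partition of $\mathrm{inv}(A)$. Thus, for every $k$ and $0<x<1$,
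\begin{equation}\label{eq:partition}
\sum_{|A|=k}x^{\mathrm{inv}(A)}\le\prod_{l\ge1}(1-x^l)^{-1}<\infty .
\end{equation}
The expected number of ancestral sets is therefore $O(d)$.

Let $\mathcal R$ be the family of sets $S\not\ni i$ such that $S$ and $S\cup\{i\}$ are both ancestral. Write $|S|=i-1+h$. If $h>0$, then $\mathrm{inv}(S)\ge h$. If $h<0$, then $\mathrm{inv}(S\cup\{i\})\ge|h|$. Hence $S\in\mathcal R$ with probability at most $(1-q)^{(\mathrm{inv}(S)+|h|)/2}$. Summing with \eqref{eq:partition} gives $E|\mathcal R|=O(1)$.

\medskip\noindent
\emph{Typical graphs.} Let $m_0=(\log d)^3/2$ and $\ell=\lceil C\log d\rceil$, with $C=C(q)$ large. With probability tending to one:
\begin{enumerate}
\item[(G1)] There are at most $d^2$ ancestral sets.
\item[(G2)] Each $v$ has a child among any $\ell$ consecutive larger nodes, and is an ancestor of every node larger than $v+\ell$.
\item[(G3)] Uniformly in $m_0\le m\le d$ and $v\ne c$, the set $\{1,\dots,m\}$ contains $qm+o(m)$ neighbors of $c$, and $q(1-q)m+o(m)$ neighbors of $v$ that are not neighbors of $c$.
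\end{enumerate}
Indeed, (G1) follows from Markov's inequality. Considering paths of length two, (G2) fails with probability at most $d^2\{(1-q)^\ell+(1-q^2)^\ell\}$. Hoeffding's inequality with deviation $m^{3/4}$ and a union bound give (G3).

Call an ancestral set $A$ large if $m=\max A\ge m_0$. By (G2), such a set contains all nodes below $m-\ell$. It also follows that a node with a child in $A$ has a child $c'\in A$ with $c'\ge m-2\ell$.

\medskip\noindent
\emph{Typical weights.} For ancestral $A$ and distinct $v,a\in A$,
\begin{equation}\label{eq:precision}
K^A_{va}=-w_{av}-w_{va}+\sum_{c\in A}w_{vc}w_{ac},\qquad
K^A_{vv}=1+\sum_{c\in A}w_{vc}^2\in[1,d].
\end{equation}
Put $\zeta=d^{-1/4}$. With probability tending to one, the following hold for every large $A$, every $v\in A$ and every child $c\in A$ of $v$, each with at most $m/\log m$ exceptional nodes $a\in A\setminus\{v\}$:
\begin{enumerate}
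\item[(W1)] If $a$ is adjacent to $v$ or shares a child in $A$ with $v$, then $|K^A_{va}|\ge\zeta$.
\item[(W2)] If $a\in\Pa_c$, then $|w_{ac}-2w_{vc}K^A_{va}/K^A_{vv}|\ge\zeta$.
\end{enumerate}
To see this, condition on $G$ and on the weights of the edges out of $v$. Each expression then depends only on the weights of the edges out of $a$, so the expressions are independent across $a$. The first is either a constant of size at least $w_-$, or is affine in some weight with slope at least $w_-$ in absolute value. The second is affine in $w_{ac}$ with slope $1-2w_{vc}^2/K^A_{vv}\ge(1-w_+^2)/2$.

As the density is bounded, each $a$ is exceptional with probability $O(\zeta)$. The probability of more than $m/\log m$ exceptions is at most $\{O(\zeta\log m)\}^{m/\log m}\le d^{-5}$ for large $d$. By (G1), there are at most $d^4$ triples $(A,v,c)$, so a union bound applies.

From now on assume $\mathcal E$, (G1)--(G3), (W1) and (W2). Note that $\tau=O(d^{-5/2})$.

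\medskip\noindent
\emph{The pilot order.} Let $B$ be large, with maximum $m$. By \eqref{eq:precision} and (G3), a sink of $B$ has pilot count at most $qm+o(m)$. Any other node $v$ has a child $c'\ge m-2\ell$ in $B$. By (G3), $(2q-q^2)m+o(m)$ nodes of $B$ are neighbors of $v$ or parents of $c'$. By (W1), all but $o(m)$ of their normalized entries have size at least $\zeta/d>2\tau$.

Since $2q-q^2>q$, the pilot removes a sink, and the remaining set is ancestral. By induction, every initial segment of the pilot order that contains a node at least $m_0$ is ancestral and ends in one of its sinks.

\medskip\noindent
\emph{Wrong steps are refuted.} Let $A\ni i$ be ancestral, so that $m=\max A\ge2m_0$. Let $v\in A$ have a child in $A$, and let $c$ be the last such child in the pilot order. Let $D$ be as in the second step of the search.

The pilot segment ending at $c$ contains a child $c'\in A$ of $v$ with $c'\ge m-2\ell\ge m_0$. This segment is therefore ancestral and has $c$ as a sink. Its intersection with $A$ is $D\cup\{v\}$. This set is ancestral, has $c$ as a sink, and contains all children of $v$ in $A$. By (G2), $c\ge m-3\ell$ and $|A\setminus D|\le3\ell+2$.

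By \eqref{eq:precision}, row $v$ of $K^{D\cup v}$ agrees with the corresponding entries of $K^A$. Also $K^{D\cup v}_{ca}=-w_{ac}$ for all $a\ne c$. The Schur complement formula gives
\[
s_ay_a=-\frac{w_{vc}K^A_{va}}{K^A_{vv}},\qquad
s_a(z_a+y_a)=-w_{ac},\qquad
s_a(z_a-y_a)=-w_{ac}+\frac{2w_{vc}K^A_{va}}{K^A_{vv}},
\]
with $1\le s_a\le d$.

There are $q(1-q)m+o(m)$ nodes $a\in D\setminus\{c\}$ adjacent to $v$ but not to $c$. They satisfy $z_a+y_a=0$. By (W1), all but $o(m)$ of them have $|y_a|\ge w_-d^{-9/4}\ge8\tau$. Thus $\hat N_-\ge q(1-q)m-o(m)$.

If $a\notin\Pa_c$ and $|\hat y_a|\ge5\tau$, then $|\hat z_a-\hat y_a|\ge2|\hat y_a|-2\tau>6\tau$. By (W2), all but $o(m)$ parents of $c$ have $|z_a-y_a|\ge\zeta/d>8\tau$. Thus $\hat N_+=o(m)$.

The logarithm of the left side of \eqref{eq:refute} is therefore at least a positive constant times $m\ge(\log d)^3$. That of the right side is $O((\log d)^2)$. So $(A,v)$ is refuted.

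\medskip\noindent
\emph{Conclusion.} The search removes only sinks, so every reached set is ancestral. By (G1) there are at most $d^2$ such sets, and each requires $O(d^2)$ matrix inversions. Every recorded set belongs to $\mathcal R$.

A set $S\in\mathcal R$ contains $\Pa_i$ and no descendant of $i$. If $j\in S$, then $\beta=0$ and $\CI(S)=\{\beta\}$. Otherwise $S$ satisfies the back-door criterion, and
\[
\operatorname{Var}(X_i\mid X_S)=\operatorname{Var}(X_i\mid X_{\Pa_i}),\qquad
\operatorname{Var}(X_j\mid X_i,X_S)\le\operatorname{Var}(X_j\mid X_i,X_{\Pa_i}).
\]
Given the weights, the estimation error and the standard error are $\{\operatorname{Var}(X_j\mid X_i,X_S)/\operatorname{Var}(X_i\mid X_S)\}^{1/2}$ times pivotal variables. These pivots are $O_P(n^{-1/2})$ uniformly in $|S|\le d\le n/2$. So the endpoints of $\CI(S)$ are $\beta+O_P(\sigma_{\mathrm{oracle}})$, uniformly in $S$ and the weights. The family $\mathcal R$ depends only on $G$, and $|\mathcal R|=O_P(1)$. A union bound over $\mathcal R$ completes the proof.
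\end{proof}

\section*{References}
\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=1pt\parsep=0pt}
\item Barber, R. F. and Cand\`es, E. J. (2015). Controlling the false discovery rate via knockoffs. \emph{Ann. Statist.} 43, 2055--2085.
\item Besserve, M., Shajarisales, N., Sch\"olkopf, B. and Janzing, D. (2018). Group invariance principles for causal generative models. \emph{Proc. AISTATS}, PMLR 84, 557--565.
\item Chang, T.-H., Guo, Z. and Malinsky, D. (2026). Post-selection inference for causal effects after causal discovery. \emph{Biometrika} 113, asaf073. arXiv:2405.06763.
\item Chickering, D. M. (1995). A transformational characterization of equivalent Bayesian network structures. \emph{Proc. UAI}.
\item Davidson, K. R. and Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. In \emph{Handbook of the Geometry of Banach Spaces}, Vol. 1, 317--366.
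\item Evans, R. J. (2020). Model selection and local geometry. \emph{Ann. Statist.} 48, 3513--3544.
\item Gradu, P., Zrnic, T., Wang, Y. and Jordan, M. I. (2025). Valid inference after causal discovery. \emph{J. Amer. Statist. Assoc.} 120, 1127--1138.
\item Jahn, E., Chandrasekaran, V., Eberhardt, F. and Schulman, L. (2026). Causal discovery with false positive error control. arXiv:2611.25376.
\item Janzing, D., Hoyer, P. O. and Sch\"olkopf, B. (2010). Telling cause from effect based on high-dimensional observations. \emph{Proc. ICML}.
\item Kalisch, M. and B\"uhlmann, P. (2007). Estimating high-dimensional directed acyclic graphs with the PC-algorithm. \emph{J. Mach. Learn. Res.} 8, 613--636.
\item Kang, J., Mazumder, A., Lembo, G. C. and Taeb, A. (2026). Interpretable confidence regions for causal discovery. arXiv:2611.17771.
\item Li, X. and Fithian, W. (2021). Whiteout: when do fixed-X knockoffs fail? arXiv:2107.06388.
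\item Raskutti, G. and Uhler, C. (2018). Learning directed acyclic graph models based on sparsest permutations. \emph{Stat} 7, e183.
\item Robins, J. M., Scheines, R., Spirtes, P. and Wasserman, L. (2003). Uniform consistency in causal inference. \emph{Biometrika} 90, 491--515.
\item Rosenbaum, P. R. (2002). \emph{Observational Studies}, 2nd ed. Springer.
\item Solus, L., Wang, Y. and Uhler, C. (2021). Consistency guarantees for greedy permutation-based causal inference algorithms. \emph{Biometrika} 108, 795--814.
\item Spirtes, P., Glymour, C. and Scheines, R. (2000). \emph{Causation, Prediction, and Search}, 2nd ed. MIT Press.
\item Spirtes, P. and Zhang, J. (2014). A uniformly consistent estimator of causal effects under the $k$-triangle-faithfulness assumption. \emph{Statist. Sci.} 29, 662--678.
\item Strieder, D. and Drton, M. (2023). Confidence in causal inference under structure uncertainty in linear causal models with equal variances. arXiv:2309.04298.
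\item Uhler, C., Raskutti, G., B\"uhlmann, P. and Yu, B. (2013). Geometry of the faithfulness assumption in causal inference. \emph{Ann. Statist.} 41, 436--463.
\item Verma, T. and Pearl, J. (1990). Equivalence and synthesis of causal models. \emph{Proc. UAI}.
\item Wang, Y. S., Kolar, M. and Drton, M. (2023). Confidence sets for causal orderings. arXiv:2305.14506.
\item Zhao, R. (2026). How long must an honest confidence interval be after causal discovery? Benign and malignant weak edges. arXiv:2611.30256.
\item Zscheischler, J., Janzing, D. and Zhang, K. (2011). Testing whether linear equations are causal: a free probability theory approach. \emph{Proc. UAI}.
\end{list}

\end{document}
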